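# Partial-Matching Theorem for ICA, the Cost of a Wrong Bit, and Convex-Concave Programming on the Spectral Ball

Claude

*Autonomous unpublished manuscript*

Xu (2007) stated that if $d$ of the $n$ kurtosis signs in an independent component analysis model are wrong, every local maximum of the weighted kurtosis criterion still separates $n-d$ sources. That statement is false. This article proves what holds in its place, for the population criterion with perfectly whitened data. Suppose that the weights of the criterion are nonzero and within a factor $K$ of one another in magnitude. Then the total crosstalk at every local maximum is at most $C(d+1)$, where $C$ depends only on $K$. If moreover $d>56K$, at least $n-Cd$ sources are separated exactly. For a suitable fixed $K$, the factor $C$ cannot be replaced by $1+o(1)$. For the plain sum of kurtoses, every local maximum separates all the supergaussian sources provided that each positive kurtosis exceeds the magnitude of every negative one, and this threshold is sharp. Finally, the count $n-d$ is exactly right, for arbitrary nonzero weights, when the orthogonal group is replaced by its convex hull. The mismatched outputs then vanish, which reveals the signs to be corrected.

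## 1 Introduction

In independent component analysis (ICA), one observes $x=As$ and seeks $W$ such that $y=Wx$ reproduces the independent sources $s_1,\dots,s_n$. Let the sources have zero mean, unit variance, and kurtoses $\nu_j=\mathbb Es_j^4-3$. After whitening, $A$ is orthogonal, and $W$ is usually taken orthogonal too. Each output is assigned a model density. When only skewness and kurtosis are retained and the models are unskewed, Liu, Chiu, and Xu (2004) reduced the mutual information criterion to

$$
\max_{RR^T=I}J(R),\qquad J(R)=\sum_{i,j=1}^n k_i\nu_j r_{ij}^4,\qquad R=(r_{ij})=WA, \tag{1.1}
$$

where $k_i$ has the sign of the kurtosis of the $i$th model. The case $k_i=\pm1$ is the contrast of Zarzoso, Phlypo, and Comon (2008). The case $k_i=1$ is the population varimax criterion, studied for positive kurtoses by Rohe and Zeng (2023).

Source $j$ is *separated* if column $j$ of $R$ is a signed coordinate vector, so that some output equals $\pm s_j$. The *total crosstalk* and the *number of wrong bits* are

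$$
\Delta(R)=\sum_i\Big(1-\max_j r_{ij}^2\Big),\qquad d=\big|\#\{i:k_i>0\}-\#\{j:\nu_j>0\}\big|. \tag{1.2}
$$

The one-bit-matching conjecture (Xu, Cheung, & Amari, 1998) says that $d=0$ suffices for separation. For equation 1.1, it was proved for global maxima by Liu et al. (2004), and for all local maxima with two sources by Ma, Liu, and Xu (2005). When every $k_i\nu_j=1$, all local maxima are signed permutation matrices. This was conjectured by Zhai, Yang, Liao, Wright, and Ma (2020) and proved by Boumal (2024) and Jin (2026).

In blind separation, however, the signs are unknown and the search is local. One therefore needs to know what an arbitrary local maximum looks like when $d>0$. Xu (2007, theorem 2 and corollary 1) raised this question and answered that $n-d$ sources are always separated. His argument first drops the orthogonality constraints and then asserts that restoring them creates no new local maxima. This step fails. For

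$$
k=(1,1,-1),\qquad \nu=(\tfrac12,-1,-2),\qquad R=\tfrac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}\oplus[1], \tag{1.3}
$$

we have $n-d=2$, but $R$ is a strict local maximum that separates one source. The question is thus open again. In particular, a few wrong bits might spoil all $n$ outputs through the orthogonality constraints.

In section 2, we rule this out when the magnitudes $|k_i\nu_j|$ are nonzero and have a bounded ratio. The damage at every local maximum is then $O(d+1)$, whatever $n$ is. When $d$ exceeds a constant, the damage is confined to $O(d)$ outputs, and all the others are exact (theorem 1). We also construct local maxima that lose a fixed fraction more than $d$ sources (theorem 2), and we find the sharp kurtosis ratio above which Xu's count holds for $k_i=1$ (theorem 3). In section 3, we show that his count holds for all nonzero weights on the convex set $RR^T\preceq I$ (theorem 4). All results concern the population function $J$, and none relies on the theorems of Xu (2007).

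## 2 Partial-Matching Theorem and Its Limits

**2.1 Preliminaries on Stable Points.** In this subsection, $J(R)=\sum w_{ij}r_{ij}^4$ with arbitrary real weights. Equation 1.1 is the case $w_{ij}=k_i\nu_j$. Let $u_j$ be column $j$ of $R$, and put

$$
p_{ij}=r_{ij}^2,\qquad c_{ij}=w_{ij}p_{ij},\qquad G=(c_{ij}r_{ij}),\qquad \Lambda=GR^T .
$$

The matrix $P=(p_{ij})$ is doubly stochastic, so its spectral norm is $\|P\|=1$. We write $z^\pm=\max(\pm z,0)$ and $x\wedge y=xy^T-yx^T$.

Differentiating $J(e^{tZ}R)$ for skew-symmetric $Z$ shows that $R$ is stationary exactly when $\Lambda$ is symmetric. The second derivative at $t=0$ is then $4Q(Z)$, where

$$
Q(Z)=3\sum_{i,j}c_{ij}(ZR)_{ij}^2-\operatorname{tr}(Z^T\Lambda Z). \tag{2.1}
$$

A stationary $R$ is called *stable* if $Q\le0$, and a *nondegenerate maximum* if $Q$ is negative definite. Every local maximum is stable.

The next lemma uses the test direction of Jin (2026), who treated equal weights.

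**Lemma 1.** *Let $R$ be stable. Fix $(i,j)$, and write $p=p_{ij}$ and $\epsilon=1-p$. Then*

$$
3c_{ij}\epsilon^2+(3p-1)\Big(\sum_{l\ne j}c_{il}p_{il}+\sum_{m\ne i}c_{mj}p_{mj}\Big)+3\sum_{m\ne i,\,l\ne j}p_{il}c_{ml}p_{mj}\le0. \tag{2.2}
$$

*Consequently, with $a_i=\sum_l c_{il}^+p_{il}$, $b_j=\sum_m c_{mj}^+p_{mj}$, and $\xi_{ij}=\sum_{m,l}p_{il}c_{ml}^-p_{mj}$,*

$$
3c_{ij}\epsilon^2\le(1-3p)^+(a_i+b_j)+3\xi_{ij}. \tag{2.3}
$$

**Proof.** Take $Z=e_i\wedge u_j$, so that $(ZR)_{ml}=\delta_{mi}\delta_{lj}-r_{mj}r_{il}$. From $\Lambda R=G$,

$$
\Lambda_{ii}=\sum_l c_{il}p_{il},\qquad u_j^T\Lambda u_j=\sum_m c_{mj}p_{mj},\qquad e_i^T\Lambda u_j=c_{ij}r_{ij}. \tag{2.4}
$$

Thus $\operatorname{tr}(Z^T\Lambda Z)=\Lambda_{ii}+u_j^T\Lambda u_j-2c_{ij}p$ is the sum in parentheses in equation 2.2, and the left side of that equation is $Q(Z)$. Splitting each $c_{ml}$ into its positive and negative parts gives equation 2.3. ∎

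Two further consequences of equation 2.1 will be useful. First, let $R=R_1\oplus R_2$ be stationary, and let $Z$ have diagonal blocks $Z_1,Z_2$ and upper right block $Y$. Then

$$
Q(Z)=Q_1(Z_1)+Q_2(Z_2)-\operatorname{tr}(Y^T\Lambda_1Y)-\operatorname{tr}(Y\Lambda_2Y^T). \tag{2.5}
$$

So the blocks of a stable point are stable. Conversely, a direct sum of two nondegenerate maxima is a nondegenerate maximum if $\lambda_{\min}(\Lambda_1)+\lambda_{\min}(\Lambda_2)>0$.

Second, let $k_i=1$, and suppose that each $u_j$ has constant magnitude on its support $S_j$. Then $\Lambda=\sum_j\nu_j|S_j|^{-1}u_ju_j^T$ is symmetric, and

$$
Q(Z)=\sum_j\frac{\nu_j}{|S_j|}\Big(3\|Zu_j\|_{S_j}^2-\|Zu_j\|^2\Big), \tag{2.6}
$$

where $\|\cdot\|_S$ is the Euclidean norm of the restriction to $S$. For a normalized Hadamard matrix of order $h$, this becomes

$$
Q(Z)=\frac2h\sum_{j<l}(\nu_j+\nu_l)(u_l^TZu_j)^2. \tag{2.7}
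$$

In equation 1.3, the first block is a nondegenerate maximum by equation 2.7. The eigenvalues of $\Lambda_1$ are $1/4$ and $-1/2$, and $\Lambda_2=2$. Equation 2.5 therefore verifies that example.

**2.2 Partial-Matching Theorem.** In this subsection, $R$ is stable, $w_{ij}=k_i\nu_j$, and $J$ is scaled so that $1/K\le|w_{ij}|\le1$. The positive constants $C,C_1,C_2$ depend only on $K$.

The proof has three steps. First, many wrong bits force $\Lambda$ to be almost positive semidefinite (lemma 2). Second, this turns nearly separated sources into exactly separated ones and makes the remaining block diffuse (lemma 3). Third, a diffuse block can be stable only if its order is $O(d+1)$ (lemma 4).

Let $\sigma_i$ and $\tau_j$ be the signs of $k_i$ and $\nu_j$. The entry $(i,j)$ is *matched* if $\sigma_i=\tau_j$ and *mismatched* otherwise. Put

$$
D=\sum_{\sigma_i\ne\tau_j}p_{ij},\qquad E=\sum_{i,j}c_{ij}^-p_{ij},\qquad \lambda=\max\{0,-\lambda_{\min}(\Lambda)\}.
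$$

Define $S=\operatorname{diag}(\sigma)$, $T=R\operatorname{diag}(\tau)R^T$, and $H=(S-T)/2$. Then $\|H\|\le1$ and $(HR)_{ij}=(\sigma_i-\tau_j)r_{ij}/2$. Also, $H^2=(2I-ST-TS)/4$ and $\operatorname{tr}(S\Lambda T)=\sum\sigma_i\tau_jc_{ij}p_{ij}$. It follows that

$$
|\operatorname{tr}H|=d\le D=\operatorname{tr}H^2,\qquad \operatorname{tr}(\Lambda H^2)=-E. \tag{2.8}
$$

We begin by averaging the Hessian over many directions, a device familiar from low-rank optimization (e.g., Mei, Misiakiewicz, Montanari, & Oliveira, 2017).

**Lemma 2.** *If $0\preceq B\preceq I$, then $\lambda\operatorname{tr}B\le14+\operatorname{tr}(\Lambda B)$. In particular,*

$$
E\le\lambda D\le14. \tag{2.9}
$$

**Proof.** The first claim is trivial if $\lambda=0$. Otherwise, let $v$ be a unit vector with $\Lambda v=-\lambda v$, and let $z=R^Tv$. Since $|G_{ij}|\le p_{ij}$, we have $\lambda\le\|G\|\le1$.

Take $Z=v\wedge y$, and sum over the columns $y$ of $B^{1/2}$. As $(ZR)_{ij}=v_i\,u_j^Ty-y_iz_j$, the sum of $(ZR)_{ij}^2$ is at most $2v_i^2+2z_j^2$. Hence the first term of equation 2.1 sums to at least $-12$. The trace in equation 2.1 sums to

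$$
-\lambda\operatorname{tr}B+\operatorname{tr}(\Lambda B)+2\lambda v^TBv .
$$

By stability, this is at least $-12$, which proves the claim. Now take $B=H^2$, and use equation 2.8 and $\Lambda\succeq-\lambda I$. ∎

A *peak* is a matched entry with $p_{ij}\ge1-1/(8K)$. Peaks lie in distinct rows and columns. Let $I_0$ and $J_0$ be the sets of rows and columns without a peak, and put

$$
\eta=\sum_{\text{peaks}}(1-p_{ij}),\qquad F=\sum_{i\in I_0,\,j\in J_0}p_{ij}^2 .
$$

**Lemma 3.**

*a. $\eta\le8KD$.*

*b. If $\lambda\le1/(4K)$, then $\eta=0$.*

*c. $F\le C_1(E+\eta)$.*

**Proof.**

a. Let $(i,j)$ be a peak, and let $\epsilon=1-p_{ij}$. Let $D_i$ and $D'_j$ be the parts of $D$ in row $i$ and column $j$. If $(m,l)$ is mismatched, so is one of $(i,l)$ and $(m,j)$. For $l\ne j$, we have $\sum_m p_{ml}p_{mj}\le p_{il}+\epsilon\le2\epsilon$, and likewise with rows and columns exchanged. Thus $\xi_{ij}\le2\epsilon(D_i+D'_j)$.

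Equation 2.3 gives $c_{ij}\epsilon^2\le\xi_{ij}$, and $c_{ij}\ge1/(2K)$. Hence $\epsilon\le4K(D_i+D'_j)$. Sum over the peaks.

b. At a peak with $p=p_{ij}=1-\epsilon$, the vector $v=e_i-r_{ij}u_j$ has squared norm $\epsilon$. By equation 2.4,

$$
-\lambda\epsilon\le v^T\Lambda v\le(1+p)(c_{ij}p+\epsilon^2)-2c_{ij}p\le-w_{ij}p^2\epsilon+2\epsilon^2 .
$$

If $\epsilon>0$, then $w_{ij}p^2\le\lambda+2\epsilon\le1/(2K)$. This contradicts $w_{ij}p^2\ge(7/8)^2/K$.

c. A matched entry in $I_0\times J_0$ has $\epsilon>1/(8K)$. Since $(1-3p)^+\le\epsilon^2$, equation 2.3 gives

$$
3c_{ij}\le a_i+b_j+192K^2\xi_{ij}. \tag{2.10}
$$

Let $E'$ be the sum of $c_{ij}^+p_{ij}$ over $I_0\times J_0$. Both $\sum_{I_0}a_i$ and $\sum_{J_0}b_j$ are at most $E'+\eta$. The matrix $(\xi_{ij})=P(c_{ij}^-)^TP$ has Frobenius norm at most $\sqrt E$.

Multiply equation 2.10 by $p_{ij}$, and sum over the matched entries of $I_0\times J_0$. The Cauchy-Schwarz inequality gives $E'\le2\eta+192K^2\sqrt{FE}$. Therefore

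$$
F\le K(E+E')\le K(E+2\eta)+192K^3\sqrt{FE},
$$

which implies the claim. ∎

Equation 2.9 bounds $E$ by $\lambda D$. We now replace $D$, which depends on $R$, by $d$. The proof uses the classical decomposition of a pair of reflections, in the form given by Avron, Seiler, and Simon (1994).

**Lemma 4.** *For every integer $M\ge1$,*

$$
E\le\lambda(d+2M)+\frac{12+4\lambda n}{\sqrt M}.
$$

**Proof.** Let $L=(S+T)/2$. Then $HL=-LH$ and $H^2+L^2=I$. For $0<h<1$, the map $L/\sqrt{1-h^2}$ exchanges the eigenspaces of $H$ for $h$ and $-h$ isometrically. By equation 2.8, the multiplicities of $1$ and $-1$ then differ by $d$. On these last two eigenspaces $L=0$, and we pair their basis vectors arbitrarily.

Thus $\mathbb R^n$ is the orthogonal sum of $\ker H$, a space of dimension $d$ on which $H^2=I$, and planes with orthonormal bases $f_s,f_s'$ such that

$$
Hf_s=h_sf_s,\quad Hf_s'=-h_sf_s',\quad Lf_s=l_sf_s',\quad Lf_s'=l_sf_s .
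$$

Here $h_s=\sin\theta_s$ and $l_s=\cos\theta_s$, with $0<\theta_s\le\pi/2$. Let $\Pi_s$ be the projector onto plane $s$.

For $s\ne t$, take $Z=f_s\wedge f_t'+f_s'\wedge f_t$. Then $ZZ^T=\Pi_s+\Pi_t$. The matrix $N_{st}=(SZ-ZT)/2$ satisfies

$$
\begin{aligned}
2N_{st}={}&(h_s-h_t)(f_s\wedge f_t'-f_s'\wedge f_t)\\
&+(l_s-l_t)(f_sf_t^T+f_tf_s^T+f_s'f_t'^T+f_t'f_s'^T).
\end{aligned}
$$

Hence $\|N_{st}\|_F\le|\theta_s-\theta_t|$, and the matrices belonging to different unordered pairs are orthogonal in the Frobenius inner product. Moreover,

$$
\langle N_{st},e_iu_j^T\rangle=\tfrac12(\sigma_i-\tau_j)(ZR)_{ij}.
$$

Only mismatched entries have $c_{ij}<0$, so stability gives

$$
\operatorname{tr}\big(\Lambda(\Pi_s+\Pi_t)\big)\ge-3\sum_{i,j}p_{ij}\langle N_{st},e_iu_j^T\rangle^2. \tag{2.11}
$$

Divide $(0,\pi/2]$ into $M$ equal intervals, each of length less than $2/M$. Put $g=nM^{-3/2}$. Call an interval *full* if it contains the angles of at least $g+1$ planes. For a full interval with $\mu$ planes and left endpoint $\theta$, give each pair of its planes the weight $\sin^2\theta/(\mu-1)\le1/g$.

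Sum equation 2.11 with these weights over all full intervals. The left side becomes $\operatorname{tr}(\Lambda B)$, where $B$ is the sum of the corresponding terms $\sin^2\theta\,\Pi_s$. Bessel's inequality, applied to each unit matrix $e_iu_j^T$, gives

$$
\operatorname{tr}(\Lambda B)\ge-\frac{12n}{gM^2}=-\frac{12}{\sqrt M}.
$$

Also $B\preceq H^2$. Since $\sin^2$ has Lipschitz constant 1,

$$
\operatorname{tr}(H^2-B)\le d+\frac{2n}M+2M(g+1)\le d+2M+\frac{4n}{\sqrt M}.
$$

The lemma follows from $-E=\operatorname{tr}(\Lambda H^2)\ge\operatorname{tr}(\Lambda B)-\lambda\operatorname{tr}(H^2-B)$. ∎

**Theorem 1 (partial matching).** *Suppose that all $k_i$ and $\nu_j$ are nonzero and that $\max|k_i\nu_j|\le K\min|k_i\nu_j|$. There is a constant $C$, depending only on $K$, such that the following hold at every stable point of equation 1.1, and hence at every local maximum.*

*a. $\Delta(R)\le C(d+1)$.*

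*b. If $d>56K$, then $R=\Pi\oplus\bar R$ after reordering rows and columns. Here $\Pi$ is a possibly empty signed permutation matrix whose nonzero entries are matched, and $\bar R$ is an orthogonal matrix of order $\bar n$ with*

$$
d\le\bar n\le Cd,\qquad \sum_{i,j}\bar r_{ij}^4\le C .
$$

**Proof.** Suppose first that $\lambda>1/(4K)$. Equation 2.9 gives $d\le D<56K$, so only part a is at issue. By lemma 3, $\eta$ and $F$ are bounded in terms of $K$. Lemma 2, with $B$ the coordinate projector onto $I_0$, gives $\lambda|I_0|\le14+F+\eta$. Hence $\Delta(R)\le|I_0|+\eta\le C$.

Now suppose that $\lambda\le1/(4K)$. By lemma 3b, every peak has $p_{ij}=1$. Thus $R=\Pi\oplus\bar R$, where $\bar R$ is stable and has no peaks. Removing a matched row and column does not change $d$, so $\bar n\ge d$. If $\bar n=0$, we are done.

Otherwise, apply the lemmas to $\bar R$, and let $E,F,\lambda$ now refer to that matrix. Each row contributes at least $1/\bar n$ to $F$. Lemma 3c and equation 2.9 therefore give

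$$
1\le F\le C_1E\le14C_1 .
$$

Lemma 2 with $B=I$ gives $\lambda\bar n\le14+F\le C_2$. By lemma 4,

$$
\frac1{C_1}\le E\le\frac{C_2(d+2M)}{\bar n}+\frac{12+4C_2}{\sqrt M}.
$$

Choose $M$, depending only on $K$, so that the last term is at most $1/(2C_1)$. Then $\Delta(R)\le\bar n\le2C_1C_2(d+2M)$, which proves both parts. ∎

The constant obtained is a large polynomial in $K$, and we have not optimized it. In part b, the outputs fall into two groups. Those in the first group are exact sources. Those in the second have absolute kurtoses summing to at most $C\max|\nu_j|$, however many they are.

Xu (2007) also considered model signs chosen by tossing coins. Theorem 1 gives a guarantee for that procedure.

**Corollary 1.** *Let exactly half of the sources be supergaussian, with all kurtoses nonzero and within a fixed factor of one another in magnitude. Let the $k_i$ be independent uniform signs, and let $\omega_n\to\infty$. With probability tending to 1, every local maximum separates at least $n-\omega_n\sqrt n$ sources.*

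**Proof.** Here $d=|\sum_i k_i|/2$. By the central limit theorem, $56K<d\le\omega_n\sqrt n/C$ with probability tending to 1. ∎

**2.3 Losing More Than One Source per Bit.** Next, we show that Xu's count fails even asymptotically. The construction uses the random paving theorem of Bourgain and Tzafriri (1991).

**Lemma 5.** *There is a power of two $\ell$ with the following property for all large multiples $n$ of $\ell$. Let $B$ be an $n\times n$ matrix of spectral norm 1 whose entries have magnitude at most $(\log n)^{-2}$. If $S$ is a uniformly random set of $n/\ell$ indices, then $\Pr(\|B_{SS}\|>1/16)\le2n^{-4}$.*

**Proof.** Tropp (2008, theorem 5) proves the following. For each $\varepsilon\in(0,1)$, there is $\delta>0$ such that for large $n$ and every such $B$, selecting indices independently with probability $\delta$ gives $\mathbb E\|B_{SS}\|^s\le\varepsilon^s$, where $s=2\lceil\log n\rceil$. Reducing $\delta$ to $1/\ell$ preserves the bound. Passing to a set of fixed size $n/\ell$ at most doubles it (Tropp, 2008, proposition 4). Take $\varepsilon=e^{-2}/16$, and apply Markov's inequality. ∎

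**Theorem 2.** *There are absolute constants $K>1$ and $t\in(0,1)$ such that the following holds for infinitely many $d$ and every $n\ge\bar n=d/(1-t)$. Let $k_i=1$, let $d$ sources have kurtosis $-1$, and let the others have kurtosis $1/K$. Then $J$ has a nondegenerate maximum $I\oplus\bar R$, where $\bar R$ has order $\bar n$ and every $\bar r_{ij}^2\le K/d$.*

**Proof.** Take $\ell$ from lemma 5. Let $h\ge16$ be a sufficiently large power of two, and put $t=1/h$ and $K=3\ell$. Call an orthogonal matrix $[U,V]$ of order $m$ *admissible* if $U$ has $tm$ columns and the following hold.

i. All entries of $V$ are $\pm m^{-1/2}$. Column $j$ of $U$ has constant magnitude on its support $S_j$, and $|S_j|=m/\ell$.

ii. The diagonal entries of $UU^T$ equal $t$, and its other entries have magnitude at most $m^{-1/5}$.

iii. $\|Ux\|_{S_j}^2\le\|x\|^2/8$ whenever $x_j=0$.

Let $\mathcal H_m$ be the normalized Sylvester-Hadamard matrix. An admissible matrix of order $\ell h$ is given by $U=I_\ell\otimes\mathbf 1_h/\sqrt h$ and $V=\mathcal H_\ell\otimes\mathcal H_h'$, where $\mathcal H_h'$ consists of the nonconstant columns of $\mathcal H_h$.

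From an admissible $R=[U,V]$ of order $m$, we build one of order $m^2$ by a generalized Kronecker product of the kind used by Diţă (2004). Let $v_1,\dots,v_m$ be the columns of $\mathcal H_m$. Let $O_1,\dots,O_m$ be independent uniform signed permutation matrices, with underlying permutations $\pi_1,\dots,\pi_m$. Set

$$
R'=[\,O_1R\otimes v_1,\ \dots,\ O_mR\otimes v_m\,],
$$

and let $U'$ consist of the columns coming from $U$. The matrix $R'$ is orthogonal and satisfies condition i.

For condition ii, write $U'U'^T=\sum_\beta O_\beta UU^TO_\beta^T\otimes v_\beta v_\beta^T$. Its diagonal blocks equal $tI$. Every other entry is a sum of $m$ independent symmetric variables bounded by $1/m$. By Hoeffding's inequality, condition ii fails with probability at most $2m^4\exp(-m^{1/5}/2)$.

For condition iii, column $(j,\gamma)$ of $U'$ has support $\pi_\gamma(S_j)\times\{1,\dots,m\}$. On this set, the squared norm of $U'x$, for $x=(x^{(1)},\dots,x^{(m)})$, equals

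$$
\sum_\beta\|Ux^{(\beta)}\|^2_{\pi_\beta^{-1}\pi_\gamma(S_j)} .
$$

When $x_j^{(\gamma)}=0$, the term $\beta=\gamma$ is controlled by condition iii for $R$. In each other term, the set is uniformly random. Apply lemma 5 to $(UU^T-tI)/(1-t)$. Except with probability $2m^{-4}$, the principal submatrix of $UU^T$ on that set has norm at most $t+1/16\le1/8$. There are at most $m^3$ triples $(j,\beta,\gamma)$, so condition iii fails with probability at most $2/m$.

For large $h$, the two failure probabilities sum to less than 1 for all $m\ge\ell h$. Hence admissible matrices exist in arbitrarily large orders $\bar n$.

Let $\bar R=[U,V]$ be one of them. Assign kurtosis $1/K$ to the columns of $U$ and $-1$ to the $d=(1-t)\bar n$ columns of $V$. If $x_j=0$, condition iii gives

$$
3\|Ux+Vx'\|_{S_j}^2-\|Ux+Vx'\|^2\le-\tfrac14\|x\|^2+5\|x'\|^2 .
$$

Partition the skew-symmetric matrix $Y=\bar R^TZ\bar R$ according to $U$ and $V$. Equation 2.6 yields

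$$
3\bar n\,Q(Z)\le-\tfrac14\|Y_{UU}\|_F^2+5\|Y_{VU}\|_F^2-6\|Y_{UV}\|_F^2-6\|Y_{VV}\|_F^2 .
$$

Since $Y_{UV}=-Y_{VU}^T$, the form $Q$ is negative definite. Finally, the smallest eigenvalue of $\Lambda$ is $-1/\bar n>-1/K$. By equation 2.5, we may add an identity block of any size. ∎

**2.4 A Sharp Threshold for the Duality of Maximization and Minimization.** Xu (2007) proposed taking $k_i=1$, maximizing $J$ to obtain the supergaussian sources, and minimizing it to obtain the subgaussian ones. Theorem 2 shows that this can fail badly. The next theorem gives the exact ratio above which it always succeeds. No bound $K$ is assumed, and zero kurtoses are allowed.

**Theorem 3.** *Let $k_i=1$ for all $i$, and let $N=\max_j\nu_j^-$. If every positive $\nu_j$ exceeds $N$, then every stable point separates all the supergaussian sources. The statement is false if $N$ is replaced by $\theta N$ for any $\theta<1$.*

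**Proof.** Suppose that a supergaussian source exists. Choose $(i,j)$ to maximize $\nu_jp_{ij}$. It suffices to show that $p=p_{ij}$ equals 1, since we can then delete this row and column and use induction.

Assume that $\epsilon=1-p>0$. Rescale so that $\nu_j=1$, and hence $N<1$. Put

$$
x_l=p_{il},\qquad g_l=\sum_m p_{mj}p_{ml},\qquad q=g_j .
$$

The choice of $(i,j)$ gives $px_l\le g_l\le p$ and $\nu_lx_l\le p$. Equation 2.2 becomes

$$
\Phi+\sum_{l\ne j}\nu_lx_l(3g_l-x_l)\le0,\qquad \Phi=3p\epsilon^2+(3p-1)(q-p^2). \tag{2.12}
$$

We show that the left side is positive.

*Case $p\le2/5$.* We have $x_l(3g_l-x_l)=x_lg_l+g_l^2-(x_l-g_l)^2\le px_l+g_l^2$. So a term with $\nu_l\le0$ is at least $-N(px_l+g_l^2)$. A term with $\nu_l>0$ is at least $-(1-3p)^+px_l$.

From $\|P\|=1$, we get $\sum_{l\ne j}g_l^2\le q-q^2$. Both $N$ and $(1-3p)^+$ are less than 1. Therefore the left side of equation 2.12 strictly exceeds

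$$
\Phi-p\epsilon-(q-q^2)=(p-q)(2-4p-q)\ge0 .
$$

*Case $p>2/5$.* Now $\Phi>0$ and every $x_l(3g_l-x_l)\ge0$. It suffices to prove that $\Psi=\sum_{l\ne j}x_l(3g_l-x_l)$ is at most $\Phi$. Put

$$
\alpha=\sum_{l\ne j}(x_l/\epsilon)^2,\qquad \beta=\sum_{m\ne i}(p_{mj}/\epsilon)^2,\qquad \gamma=\sum_{m\ne i}(p_{mj}/\epsilon)^3 .
$$

Then $\Phi=\mu\epsilon^2$, where $\mu=3p+(3p-1)\beta\ge3p$. Define

$$
v=\frac{e_i-r_{ij}u_j}{\sqrt\epsilon},\qquad \rho=\sum_{l\ne j}\frac{x_l}{\epsilon}u_lu_l^T,
$$

$$
\Gamma=(I-u_ju_j^T)\operatorname{diag}(p_{1j},\dots,p_{nj})(I-u_ju_j^T).
$$

The vector $v$ has unit length, and $\Psi=3\epsilon\langle\rho,\Gamma\rangle-\epsilon^2\alpha$. Direct computation gives

$$
v^T\rho v=\|\rho\|_F^2=\alpha,\qquad v^T\Gamma v=p\epsilon(1+\beta),\qquad \|\Gamma\|_F^2=q-2\sum_m p_{mj}^3+q^2 .
$$

Consequently,

$$
\|\Gamma\|_F^2-(v^T\Gamma v)^2=\epsilon^2\phi,\qquad \phi=\beta(1-\beta)-2\epsilon(\gamma-\beta^2).
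$$

The numbers $p_{mj}/\epsilon$, for $m\ne i$, form a probability vector. Thus $\gamma\ge\beta^2$ by the Cauchy-Schwarz inequality. Also $1-3\beta+2\gamma\ge0$, because this is six times their third elementary symmetric function. These two bounds give

$$
\phi\le(1-\beta)\big(\beta-\epsilon(2\beta-1)^+\big)\le(1-\beta)\max(\tfrac12,p)\le\tfrac49\mu(1-\beta).
$$

Split $\rho$ and $\Gamma$ into their components along $vv^T$ and orthogonal to it. Applying the Cauchy-Schwarz inequality to the latter components, we obtain

$$
\begin{aligned}
\Psi/\epsilon^2&\le\alpha(\mu+\beta-1)+3\sqrt{\alpha(1-\alpha)\phi}\\
&\le\alpha(\mu+\beta-1)+(1-\alpha)\mu+\alpha(1-\beta)=\mu .
\end{aligned}
$$

This completes the contradiction.

For sharpness, take one source of kurtosis $\nu\in(0,N)$ and $h-1$ sources of kurtosis $-N$, where $h\ge2$ is a power of two. By equation 2.7, $\mathcal H_h$ is a nondegenerate maximum, and it separates no source. ∎

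Every kurtosis is at least $-2$, because $\mathbb Es_j^4\ge1$. Using this fact, and also applying theorem 3 to $-J$, we obtain:

**Corollary 2.** *Let $k_i=1$ for all $i$.*

*a. If no source has kurtosis in $(0,2]$, every local maximum separates all the supergaussian sources, however many gaussian and subgaussian sources are present.*

*b. If every negative kurtosis exceeds every positive one in magnitude, every local minimum separates all the subgaussian sources.*

## 3 Convex-Concave Programming on the Spectral Ball

Orthogonality forces a mismatched output to have unit variance even when it can only lower $J$. This suggests using the spectral ball $WW^T\preceq I$, which is the convex hull of the orthogonal group. For whitened data, the constraint is equivalent to $RR^T\preceq I$, and the criterion remains observable:

$$
J(R)=\sum_i k_i\big(\mathbb Ey_i^4-3(\mathbb Ey_i^2)^2\big).
$$

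Passing to the convex hull is standard when the objective is convex (e.g., Journée, Nesterov, Richtárik, & Sepulchre, 2010). Here $J$ is convex in the matched entries and concave in the others, which is the structure Xu sought to exploit.

**Theorem 4.** *Suppose that all $k_i$ and $\nu_j$ are nonzero. Every local maximum of $J$ on $RR^T\preceq I$ has exactly $n-d$ nonzero entries. They equal $\pm1$, are matched, and lie in distinct rows and columns. The remaining $d$ outputs are zero.*

**Proof.** Let $R$ be a local maximum. The matrix $R'=\operatorname{diag}(\sigma)R\operatorname{diag}(\tau)$ also lies in the ball. Moving from $R$ toward $R'$ fixes the matched entries and shrinks the mismatched ones. This strictly increases $J$ unless all mismatched entries vanish.

Hence $R$ consists of two rectangular blocks, one for each sign. Each block $U$ is a local maximum, on its own spectral ball, of a strictly convex function $\sum w_{ij}r_{ij}^4$ with positive weights. All singular values of $U$ equal 1, since a smaller one could be varied in both directions.

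Transposing if necessary, assume that $U$ has orthonormal columns. Complete it to an orthogonal matrix, and give the new columns weight zero. The result is a local maximum on the orthogonal group, with nonnegative weights.

Suppose that $U$ has entries with $0<p_{ij}<1$, and choose among them one with the largest $c_{ij}$. Its row and column contain no entry of magnitude 1, so $a_i,b_j\le c_{ij}$. Also $\xi_{ij}=0$. Since $(1-3p)^+\le\epsilon^2$, equation 2.3 gives $3c_{ij}\le2c_{ij}$, which is impossible.

Each block is therefore a signed partial permutation matrix of full rank. By equation 1.2, the two ranks sum to $n-d$. ∎

Xu (2007) left open whether some technique can guarantee one-to-one sign matching. Theorem 4 provides one.

**Corollary 3.** *Suppose that all source kurtoses are nonzero. Choose any nonzero $k_i$, and find any local maximum on the spectral ball. Reversing the sign of $k_i$ at each zero output produces $d=0$. Every local maximum of the new criterion on the ball separates all $n$ sources.*

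**Proof.** The $d$ zero outputs all carry the model sign that is in surplus. Reverse them, and apply theorem 4 again. ∎

In particular, with $k_i=1$ and nonzero kurtoses, every local maximum on the ball returns exactly the supergaussian sources, and every local minimum returns exactly the subgaussian ones.

## 4 Conclusion

For the whitened population kurtosis criterion with nonzero weights of bounded ratio, $d$ wrong bits cause $O(d+1)$ total crosstalk at every local maximum, independently of the number of sources. When $d$ exceeds a constant, all but $O(d)$ sources are separated exactly. The loss can exceed $d$ by a fixed factor. Xu's count $n-d$ is restored for the kurtosis sum above a sharp ratio threshold, and for all nonzero weights on the spectral ball.

Several questions remain. First, the best constant in theorem 1 and its dependence on $K$ are unknown. Second, theorem 3 assumes that all positive kurtoses exceed $N$. We have not determined whether those exceeding $N$ are separated at every local maximum when weaker supergaussian sources are also present. Third, our proofs do not cover finite samples, imperfect whitening, or the exact likelihood, for which spurious maxima have been observed even under full matching (Ge & Ma, 2010).
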